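\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fo}{f_{\mathrm{out}}}
\newcommand{\go}{g_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Error Bound for Spatially Coupled Sparse Regression Codes under GAMP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

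\begin{abstract}
Spatially Coupled Sparse Regression Codes (SC-SPARCs) can be decoded over memoryless channels by Generalized Approximate Message Passing (GAMP). Liu, Xu and Hou stated that the probability of a given section error rate decays exponentially in the code length, at every rate below the Gaussian-input mutual information. Their theorem assumes sub-Gaussian noise, an output estimator that is Lipschitz uniformly along the iteration, suitable coupling parameters and a large section size. We give a short, self-contained proof under these hypotheses, and we do not need their additional strong convexity assumption. The proof samples the trajectory predicted by state evolution, builds the design matrix around it by rank-one replacements, and ends with a deterministic stability estimate. No Gram matrix is inverted or factorized.
\end{abstract}

\begin{IEEEkeywords}
Sparse Regression Codes, Spatial Coupling, Generalized Approximate Message Passing, Gaussian coupling
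\end{IEEEkeywords}

\section{Introduction}

Sparse Regression Codes (SPARCs) are due to Joseph and Barron \cite{JB12}, who proved them reliable up to the capacity of the Additive White Gaussian Noise (AWGN) channel under least squares decoding. Efficient decoders followed, first successive ones \cite{JB14,BC12} and then Approximate Message Passing (AMP) \cite{BK17,RGV17}. For other memoryless channels one uses Rangan's Generalized AMP (GAMP) \cite{Rangan}, adapted to SPARCs in \cite{BBD17}. The behavior of these decoders is predicted by a deterministic recursion, the state evolution (SE).

Spatial coupling \cite{FZ99} lets the SE reach a small error at rates where it would otherwise stall. Barbier, Dia and Macris \cite{BDM19} showed this for Spatially Coupled SPARCs (SC-SPARCs) over memoryless channels. The harder task is to show that the decoder follows the SE at finite length, with only a polylogarithmic loss in the section size. Rush, Hsieh and Venkataramanan \cite{RHV21} did so for the AWGN channel. Their proof uses the conditioning technique \cite{BM11} and an induction over many concentration inequalities, and it takes about forty pages in the preprint version. Liu, Xu and Hou \cite[Theorem 1]{LXH24} stated the corresponding bound for general channels. They follow the same route and leave the proof of the main concentration lemma to a longer version.

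\textit{Main contributions:} We reprove the theorem of \cite{LXH24} for the same code and decoder, assuming sub-Gaussian noise and a uniformly Lipschitz output estimator.
\begin{itemize}
\item Lemma \ref{lem:coupling} constructs the design matrix from an ideal trajectory that obeys the SE exactly. Concentration is needed only for this trajectory, where it concerns Gaussian vectors and sums of independent variables.
\item Theorem \ref{thm:main} gives an explicit error bound for large section size, under the conditions of \cite{LXH24} on the rate and the coupling. Corollary \ref{cor:LXH} recovers their bound from it. Their strong convexity assumption is not used.
\end{itemize}

The work closest in method is that of Reeves \cite{Reeves}, from which we take the plan of coupling an iteration to a Gaussian comparison process and then using stability. His bounds require a positive definite SE covariance and depend on its condition number. They also use the Euclidean norm, in which each SPARC iteration would cost a power of the section size. Generating the Gaussian vectors first and the matrix afterwards is the idea of Lu \cite{Lu}. Chen, Shen and Xu \cite{CSX26} apply it to GAMP, and Li and Wei \cite{LW22} give a related decomposition. All these constructions orthogonalize the iterates.

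We avoid orthogonalization by using the known covariance structure of Bayes-optimal iterates \cite{BC12,RHV21,LHK22}: suitable differences of consecutive iterates are already orthogonal in mean. We overwrite the matrix along these differences and skip the short ones, so no nondegeneracy estimate is required. Stability is measured through section-wise maxima, which also appear in \cite{RHV21}. The analysis of the SE in Section \ref{sec:wave} is a condensed form of the argument in \cite{RHV21,LXH24}. Beyond textbook facts, the proof cites only the I-MMSE identity \cite{GSV05} and three standard tail bounds \cite{Vershynin}.

\textit{Notation:} We write $[n]=\{1,\dots,n\}$, and rates are in nats. The Euclidean norm is $\|\cdot\|$, and $\|X\|_{\psi_2}=\inf\{b>0:\E e^{X^2/b^2}\le2\}$ is the sub-Gaussian norm. A standard Gaussian vector or matrix has i.i.d.\ $\mathcal N(0,1)$ entries. A subscript $r$ or $c$ on a vector selects a row block or a column block.

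\section{Settings}

\subsection{Code Structure}

The channel maps an input $z_i$ to $y_i=h(z_i,w_i)$, where the $w_i$ are i.i.d.\ copies of a noise variable $w$. Its transition law is $P_{\mathrm{out}}(y|z)$. Let $\cC=I(Z;h(Z,w))<\infty$ for $Z\sim\mathcal N(0,1)$. This is the quantity called capacity in \cite{LXH24}.

The message $\beta\in\R^{LM}$ has $L$ independent sections, each uniform on the standard basis of $\R^M$. The codeword is $A\beta\in\R^n$ and the rate is $R=L\ln M/n$. The matrix $A$, the message and the noise are independent. We split $A$ into $\Gamma\times\Gamma$ equal blocks and put
\[
\mu=\ln M,\qquad l=L/\Gamma,\qquad m=n/\Gamma=l\mu/R .
\]
The block $(r,c)$ is $A_{rc}=\alpha_{rc}G_{rc}$, where the $G_{rc}$ are independent standard Gaussian $m\times lM$ matrices and
\[
\alpha_{rc}^2=\frac{W_{rc}}{L},\qquad
W_{rc}=\begin{cases}(1-\rho)\Gamma/\gamma_r,&|r-c|\le\omega,\\ \rho\Gamma/(\Gamma-\gamma_r),&|r-c|>\omega.\end{cases}
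\]
Here $0<\rho<1$, the integer $\omega\ge1$ satisfies $\Gamma>8\omega$, and $\gamma_r$ is the size of the band $\{c\in[\Gamma]:|r-c|\le\omega\}$ of row $r$. Consequently
\begin{equation}\label{eq:W}
\sum_c\alpha_{rc}^2=1/l,\qquad 0<W_{rc}\le\Gamma/\omega .
\end{equation}
The first and last $4\omega$ column blocks of $\beta$ form the seed, which the decoder knows. The remaining blocks form the set $\cA$. In \cite{LXH24} one takes $\Gamma>\omega^2$ and $\omega$ large, so that the seed costs a negligible fraction $8\omega/\Gamma$ of the rate.

\subsection{GAMP decoder for SC-SPARCs}

For $0<\sigma\le1$, let $P\sim\mathcal N(0,1-\sigma)$, $Z-P\sim\mathcal N(0,\sigma)$ and $w$ be independent, and let $Y=h(Z,w)$. Define
\begin{equation}\label{eq:gout}
\go(p,y,\sigma)=\frac{\E[Z\mid P=p,Y=y]-p}{\sigma},\qquad
S=\go(P,Y,\sigma),\qquad
\fo(\sigma)=-\E\,\partial_p\go(P,Y,\sigma).
\end{equation}
The conditional mean is taken under the density proportional to $P_{\mathrm{out}}(y|z)e^{-(z-p)^2/2\sigma}$. We set $\fo(\sigma)=\fo(1)$ for $\sigma>1$.

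The map $\softmax$ acts on each section by $\eta\mapsto(e^{\eta_j}/\sum_ie^{\eta_i})_j$. Let $\mathbf e$ be a uniform basis vector of $\R^M$, and let $N$ be an independent standard Gaussian vector. The posterior mean of $\mathbf e$ given
\begin{equation}\label{eq:section}
\eta=\lambda\mathbf e+\sqrt\lambda\,N
\end{equation}
is $\softmax(\eta)$. Its error $\mmse(\lambda)=\E\|\mathbf e-\softmax(\eta)\|^2$ lies in $(0,1]$ and is non-increasing in $\lambda\ge0$.

The SE keeps $\psi_c^t=0$ on the seed. For $c\in\cA$ it starts from $\psi_c^0=1$ and iterates
\begin{equation}\label{eq:SE}
\sigma_r^t=l\sum_c\alpha_{rc}^2\psi_c^t,\qquad
f_r^t=\fo(\sigma_r^t),\qquad
\lambda_c^t=m\sum_r\alpha_{rc}^2f_r^t,\qquad
\psi_c^{t+1}=\mmse(\lambda_c^t).
\end{equation}
The decoder keeps $\beta^t_c=\beta_c$ on the seed. It starts from $\beta_c^0=0$ for $c\in\cA$ and $s^{-1}=0$. For $t=0,\dots,T-1$, $r\in[\Gamma]$ and $c\in\cA$ it computes
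\begin{align}
p_r^t&=(A\beta^t)_r-\sigma_r^ts_r^{t-1}, & s_r^t&=\go(p_r^t,y_r,\sigma_r^t),\label{eq:row}\\
\eta_c^t&=\lambda_c^t\beta_c^t+(A^\top s^t)_c, & \beta_c^{t+1}&=\softmax(\eta_c^t).\label{eq:col}
\end{align}
It then selects the largest entry in each section of $\beta^T$. The section error rate $\epsilon_{\mathrm{sec}}$ is the fraction of the $L$ sections in which this choice is wrong.

In the notation of \cite{LXH24}, $\lambda_c^t=1/\tau_c^t$ and $\eta_c^t=\boldsymbol r_c^t/\tau_c^t$. We number the iterates as in the SE and the appendix of that paper, so that $\beta^T$ is the result of $T$ steps.

\section{Decoding Progression According to SE}\label{sec:wave}

We need three known properties of $\fo$; compare \cite{BDM19,LXH24}. Appendix \ref{app:prop} proves them.

\begin{proposition}\label{prop:score}
We have $\E S=0$ and $\E S^2=\fo(\sigma)$. If $(\zeta,P,Z)$ is a centered Gaussian vector independent of $w$, then $\E[\zeta S]=\fo(\sigma)\,\E[\zeta(Z-P)]$.
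\end{proposition}

\begin{proposition}\label{prop:mono}
Let $0<\sigma'\le\sigma\le1$. Let $P$, $P'-P$ and $Z-P'$ be independent centered Gaussians with variances $1-\sigma$, $\sigma-\sigma'$ and $\sigma'$, independent of $w$. Then $S'=\go(P',Y,\sigma')$ satisfies $\E[SS']=\fo(\sigma)$. In particular, $\fo$ is non-increasing.
\end{proposition}

\begin{proposition}\label{prop:cap}
We have $\int_0^1\fo(\sigma)\,d\sigma=2\cC$.
\end{proposition}

Since $\psi_c^1\le\psi_c^0$, induction in \eqref{eq:SE} shows that $\psi_c^t$ and $\sigma_r^t$ are non-increasing in $t$, while $f_r^t$ and $\lambda_c^t$ are non-decreasing.

Fix $R<\cC$. Put $\Delta=\cC-R$ and $\nu=(1-\rho)/(2\omega+1)$, and fix $0<\delta\le\min\{\Delta/2R,1/2\}$. We assume throughout that $g\in[2\omega+1]$ satisfies
\begin{equation}\label{eq:g}
\int_0^{2\rho+g\nu}\fo(\sigma)\,d\sigma-g\nu\fo(1)<\tfrac32\Delta
\qquad\text{or}\qquad (2+\delta)R<(1-\rho)\fo(1).
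\end{equation}
These are the two cases of \cite[Lemma 1]{LXH24}, where $g$ is the largest solution of the first inequality. Because $\fo$ is integrable, a solution exists when $\rho$ is small and $\omega$ is large.

Call the vector $\eta$ in \eqref{eq:section} \emph{weak} unless its entry at the position of $\mathbf e$ exceeds every other entry by at least $\delta\mu/9$. Put $\pi_M=M^{-\delta^2/162}$.

\begin{lemma}\label{lem:wave}
Assume \eqref{eq:g} and $\pi_M\le\rho/2$.
\begin{enumerate}
\item[(a)] If $\lambda\ge(2+\delta)\mu$, then $\eta$ is weak with probability at most $\pi_M$, and $\mmse(\lambda)\le2\pi_M$.
\item[(b)] If $c\in\cA$ and $\min\{c,\Gamma+1-c\}\le4\omega+(t+1)g$, then $\lambda_c^t\ge(2+\delta)\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may take $\mathbf e$ to be the first basis vector. Let $u=\delta\sqrt\mu/9$. Since $\sqrt{2+\delta}-\sqrt2\ge\delta/3$ for $\delta\le1/2$, we have $\sqrt\lambda\ge\sqrt{2\mu}+3u$. Each of the events $\{N_1<-u\}$ and $\{\max_{j>1}N_j>\sqrt{2\mu}+u\}$ has probability at most $\frac12e^{-u^2/2}=\pi_M/2$. Outside them, $\eta_1-\max_{j>1}\eta_j\ge u\sqrt\lambda\ge\delta\mu/9$. The estimator that picks the largest entry therefore has mean squared error at most $2\pi_M$, and the posterior mean does no worse.

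(b) For $c\in\cA$, the rows $c-\omega+j$ with $0\le j\le2\omega$ have bands of size $2\omega+1$. Hence
\[
\frac{R\lambda_c^t}{\mu}=\frac1\Gamma\sum_rW_{rc}f_r^t\ \ge\ \nu\sum_{j=0}^{2\omega}\fo(\sigma^t_{c-\omega+j}).
\]
This is at least $(1-\rho)\fo(1)$, which settles the second case of \eqref{eq:g}.

In the first case we use induction on $t$, and by symmetry we take $c\le4\omega+(t+1)g$. Every block $c'\le c-g$ has $\psi_{c'}^t\le\rho$. Indeed, either it lies in the seed, or $t\ge1$ and the induction hypothesis and (a) apply. The band of row $c-\omega+j$ contains at most $g+j$ other blocks, each of weight $\nu$, and the blocks off the band have total weight $\rho$. Thus $\sigma^t_{c-\omega+j}\le b+j\nu$, where $b=2\rho+g\nu$. Propositions \ref{prop:mono} and \ref{prop:cap} now give
\[
\frac{R\lambda_c^t}{\mu}\ge\int_b^{b+1-\rho}\fo
=2\cC+(\rho+g\nu)\fo(1)-\int_0^b\fo
>2\cC-\tfrac32\Delta=2R+\tfrac12\Delta\ge(2+\delta)R.\qedhere
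\]
\end{proof}

\section{Non-asymptotic performance of the GAMP decoder}

We keep the first two assumptions of \cite{LXH24}. As in Remark 2 of that paper, one Lipschitz constant serves for the whole iteration.

\begin{assumption}\label{as:noise}
The noise satisfies $\|w\|_{\psi_2}\le B_0$.
\end{assumption}

\begin{assumption}\label{as:lip}
The map $(p,z,w)\mapsto\go(p,h(z,w),\sigma)$ is $B_0$-Lipschitz for every value $\sigma=\sigma_r^t$ used by the decoder.
\end{assumption}

From now on, $B\ge2$ denotes a constant that depends only on $B_0$, $R$ and $\delta$. Its value may increase from line to line. By Assumption \ref{as:lip}, $S$ differs from a constant by at most $B_0(|P|+|Z|+|w|)$. Since $\E S=0$, it follows that
\begin{equation}\label{eq:subg}
\|S\|_{\psi_2}\le B\quad\text{for }\sigma=\sigma_r^t,\qquad\text{and hence}\qquad f_r^t\le B .
\end{equation}

\begin{theorem}\label{thm:main}
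Let $R<\cC$, and let \eqref{eq:g} and Assumptions \ref{as:noise} and \ref{as:lip} hold. Let $\epsilon\in(0,1)$, and let $M$ satisfy $\ln M\ge\max\{3,R\}$ and $\pi_M\le\min\{\rho/2,\epsilon/8\}$. After any number $T\ge\Gamma/2g$ of steps,
\begin{equation}\label{eq:main}
\mathbb P(\epsilon_{\mathrm{sec}}>\epsilon)\le BT^2\Gamma^2\exp\left\{-\frac{n\epsilon}{B^T\,\Gamma^2\,(\Gamma/\omega)^{2T-2}\,(\ln M)^{2T-1}\,\ln(\Gamma\epsilon^{-1}\ln M)}\right\}.
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 1 of \cite{LXH24}]\label{cor:LXH}
Let $R<\cC$, and let \eqref{eq:g} and Assumptions \ref{as:noise} and \ref{as:lip} hold. With $k=\delta/200$, put
\[
T=\Big\lceil\frac{\Gamma}{2g}\Big\rceil,\qquad
f_{M,\delta}=\frac{M^{-k\delta}}{\delta\sqrt{\ln M}},\qquad
K_t=\Xi^{2t}(t!)^{14},\qquad \kappa_t=\frac1{\xi^{2t}(t!)^{24}} .
\]
There are constants $\Xi$ and $\xi$, independent of $n,M,L,\epsilon$ and $T$, such that
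\begin{equation}\label{eq:LXH}
\mathbb P(\epsilon_{\mathrm{sec}}>\epsilon)\le K_{T-1}\Gamma^{2T+1}\exp\left\{-\frac{\kappa_{T-1}\,n\epsilon^2}{(\ln M)^{2T}(\Gamma/\omega)^{2T+1}}\right\}
\end{equation}
whenever $\epsilon\in(0,1)$, $M\ge M_0(R,\delta,\rho)$ and $f_{M,\delta}\le\epsilon/8$. One can always take $\Xi=B$ and $\xi=B\omega^2$. One can take $\xi=B$ if $\Gamma>\omega^2$, and $\xi=1$ if $M_0$ may also depend on $B_0$ and $\Gamma$.
\end{corollary}

\begin{remark}
The constant $k$ is left unspecified in \cite{LXH24}. Ours is proportional to $\delta$. This agrees with \cite[Lemma 4.1]{RHV21}, from which $f_{M,\delta}$ is quoted there and in which the power of $M$ is a multiple of $\delta^2$.
\end{remark}

\textbf{Proof outline:} Lemma \ref{lem:coupling} produces an ideal trajectory that has exactly the law predicted by the SE and nearly solves the decoder's equations. By Lemma \ref{lem:stable}, the decoder stays close to any such near-solution. By Lemma \ref{lem:wave}, most sections of the ideal trajectory end with a large margin, so the decoder gets most sections right. Appendix \ref{app:main} contains the complete proofs.

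\section{Future Work}

The factor $\Gamma^2$ in the exponent of \eqref{eq:main} arises because the errors of different blocks are added without cancellation, and it may be removable. The power of $\ln M$ comes from a worst-case Lipschitz bound at every step, although the margin of a decoded section should damp perturbations. It would also be useful to have constants uniform in $M$ for channels whose Lipschitz constant diverges as $\sigma\to0$.

\appendices

\section{Proof of propositions}\label{app:prop}

\begin{proof}[Proof of Proposition \ref{prop:score}]
By definition, $\sigma S=\E[Z-P\mid P,Y]$. Hence $\E S=\E[PS]=0$ and $\E[(Z-P)S]=\sigma\E S^2$. Differentiating the posterior mean in \eqref{eq:gout} gives $\partial_p\go=\Var(Z\mid P,Y)/\sigma^2-1/\sigma$. By the law of total variance,
\begin{equation}\label{eq:var}
\sigma^2\fo(\sigma)=\Var(Z\mid P)-\E\Var(Z\mid P,Y)=\sigma^2\,\E S^2 .
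\end{equation}
Finally, write $\zeta=bP+b'(Z-P)+\zeta'$, where $b'=\E[\zeta(Z-P)]/\sigma$ and $\zeta'$ is centered and independent of $(P,Z,w)$. Then $\E[\zeta S]=b'\sigma\fo(\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mono}]
Given $P'$, the pair $(Z,Y)$ is independent of $P$. So $\sigma'S'=\E[Z-P'\mid P,P',Y]$. Proposition \ref{prop:score} with $\zeta=Z-P'$ gives $\sigma'\E[SS']=\E[(Z-P')S]=\sigma'\fo(\sigma)$. It follows that $\fo(\sigma')-\fo(\sigma)=\E(S'-S)^2\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cap}]
The I-MMSE identity \cite{GSV05} states that, for a real variable $X$ of finite variance and an independent $N\sim\mathcal N(0,1)$,
\[
I(X;\sqrt b\,X+N)=\frac12\int_0^b\E\Var(X\mid\sqrt{u}\,X+N)\,du .
\]
We can write $P=(1-\sigma)Z+\sqrt{\sigma(1-\sigma)}\,N$ with $N$ independent of $(Z,Y)$. This is an observation of $Z$ with $b=1/\sigma-1$. Apply the identity to the law of $Z$ and to its conditional law given $Y$, and subtract. By \eqref{eq:var} and the substitution $u=1/\sigma'-1$,
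\[
I(P;Y)=I(P;Z)-I(P;Z\mid Y)=\frac12\int_\sigma^1\fo(\sigma')\,d\sigma' .
\]
Data processing gives $I(P;Y)\le\cC$. As $\sigma\to0$, the pair $(P,Y)$ converges in law to $(Z,Y)$. Mutual information is lower semicontinuous, so $I(P;Y)\to\cC$.
\end{proof}

\section{Concentration on the SE}\label{app:main}

The hypotheses of Theorem \ref{thm:main} are in force, so $l\le m$. A \emph{cell} is a single coordinate of a vector indexed by rows, or a section of a vector indexed by columns. If $v$ has cells $v_{[i]}$, put
\[
\|v\|_*^2=\sum_i\|v_{[i]}\|_\infty^2 .
\]
Thus $\|v\|_*\le\|v\|$, with equality for vectors indexed by rows. For vectors indexed by columns, only the blocks in $\cA$ are counted.

We use the following facts from \cite[Theorems 2.8.1, 5.2.2 and 4.4.5]{Vershynin}, in which $C_0$ is an absolute constant.
\begin{itemize}
\item[(F1)] Let $\chi_1,\dots,\chi_d$ be independent, and let each $|\chi_i|$ be at most a product of two variables whose $\psi_2$ norms have product at most $b$. Then $|\sum_i(\chi_i-\E\chi_i)|>u$ with probability at most $2\exp(-\min\{u^2/(db^2),u/b\}/C_0)$.
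\item[(F2)] A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/C_0}$.
\item[(F3)] An $n\times d$ matrix with independent centered Gaussian entries of variance at most $b^2$ has operator norm at most $C_0b(\sqrt n+\sqrt d+u)$, except with probability $2e^{-u^2}$.
\end{itemize}
A union bound also shows that $\|N\|_\infty$ has $\psi_2$ norm at most $C_0\sqrt\mu$ when $N\in\R^M$ is standard Gaussian.

An \emph{$\cE$-trajectory} is a family $(\bar p^t,\bar s^t,\bar\eta^t,\bar\beta^{t+1})_{0\le t<T}$ with three properties:
\begin{itemize}
\item It has the decoder's seed and initial values: $\bar\beta^0=\beta^0$, $\bar s^{-1}=0$ and $\bar p^0=p^0$.
\item It satisfies the two nonlinear equations in \eqref{eq:row} and \eqref{eq:col} exactly, with the same $y$.
\item It satisfies each of the two linear equations up to an error of $\|\cdot\|_*$ norm at most $\cE$, at every step.
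\end{itemize}

\begin{lemma}\label{lem:stable}
With probability at least $1-2e^{-n}$, every $\cE$-trajectory satisfies $\|\eta^{T-1}-\bar\eta^{T-1}\|_*\le(B\mu\Gamma/\omega)^{T-1}\cE$.
\end{lemma}

\begin{proof}
Let $A_J$ range over the submatrices formed by one column from each section outside the seed. There are at most $M^L=e^{nR}$ of them, and $\|A^\top s\|_*=\max_J\|A_J^\top s\|$. Apply (F3) with $b^2=\Gamma/(\omega L)$ and $u^2=(R+1)n$. With probability at least $1-2e^{-n}$,
\begin{equation}\label{eq:opnorm}
\|A^\top s\|_*\le\sqrt\Lambda\,\|s\|\quad\text{for all }s\in\R^n,\qquad\text{where }\Lambda=B\mu\Gamma/\omega .
\end{equation}
By \eqref{eq:W} and \eqref{eq:subg}, we may also assume $\lambda_c^t\le\Lambda$.

At a point where $\softmax$ equals the probability vector $\phi$, its Jacobian maps $v$ to $(\phi_j(v_j-\ip{\phi}{v}))_j$. The $\ell_1$ norm of this vector is at most the standard deviation of $v$ under $\phi$, hence at most $\|v\|_\infty$. So $d=\beta^{t+1}-\bar\beta^{t+1}$ satisfies
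\[
\Big(\sum_i\|d_{[i]}\|_1^2\Big)^{1/2}\le Q_t:=\|\eta^t-\bar\eta^t\|_* .
\]
Thus $\|d\|_*\le Q_t$. Also $|\ip{Ad}{s}|\le Q_t\|A^\top s\|_*$ for all $s$, so \eqref{eq:opnorm} gives $\|Ad\|\le\sqrt\Lambda\,Q_t$.

Put $P_t=\sqrt\Lambda\,\|p^t-\bar p^t\|$. Subtracting the equations of the two trajectories gives $P_0=0$, $Q_0\le\cE$ and
\[
P_t\le\Lambda Q_{t-1}+B_0P_{t-1}+\sqrt\Lambda\,\cE,\qquad
Q_t\le\Lambda Q_{t-1}+B_0P_t+\cE .
\]
Hence $\max\{P_t,Q_t,\cE\}$ grows by a factor of at most $B\Lambda$ in each step.
\end{proof}

\begin{lemma}\label{lem:coupling}
Let $0<x<\sqrt l$ and $H=\ln(em/x^2)$. The matrix, message and noise can be realized jointly with a family $(\bar p^t,\bar s^t,\bar\eta^t,\bar\beta^{t+1})_{0\le t<T}$ such that:
\begin{enumerate}
\item[(a)] For each $t$, we have $\bar\eta_c^t=\lambda_c^t\beta_c+\sqrt{\lambda_c^t}\,N_c^t$, where $(N_c^t)_{c\in\cA}$ is standard Gaussian and independent of $\beta$.
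\item[(b)] Except with probability $BT^2\Gamma^2e^{-x^2/(BH)}$, the family is an $\cE$-trajectory with $\cE=B^T\Gamma\mu x$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the ideal trajectory.}
Sample the message, the noise and the seed columns of $A$, and let $\cF_0$ be the $\sigma$-algebra they generate. This determines $p^0=A\beta^0$, whose entries are independent and $\mathcal N(0,1-\sigma_r^0)$ in block $r$. For each $r\in[\Gamma]$ and $c\in\cA$, take new independent standard Brownian motions $U_{rc}$ in $\R^m$ and $V_{rc}$ in $\R^{lM}$. Write $U_{rc}^t=U_{rc}(l\psi_c^t)$ and $V_{rc}^t=V_{rc}(mf_r^t)$, and define
\begin{equation}\label{eq:ideal}
z_r=p_r^0+\sum_{c\in\cA}\alpha_{rc}U_{rc}^0,\qquad
\bar p_r^t=z_r-\sum_{c\in\cA}\alpha_{rc}U_{rc}^t,\qquad
\bar\eta_c^t=\lambda_c^t\beta_c+\sum_r\alpha_{rc}V_{rc}^t .
\end{equation}
Put $y_i=h(z_i,w_i)$. Define $\bar s^t$ and $\bar\beta^{t+1}$ by the nonlinear equations in \eqref{eq:row} and \eqref{eq:col}, and let $q^t=\beta-\bar\beta^t$. Part (a) follows from \eqref{eq:SE}.

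The motions $U_{rc}$ are read at decreasing times. So each entry of $z_r-\bar p_r^t$ is $\mathcal N(0,\sigma_r^t)$ and independent of $\bar p^0,\dots,\bar p^t$, while each entry of $z$ is $\mathcal N(0,1)$. Propositions \ref{prop:score} and \ref{prop:mono} therefore apply to every row.

The motions $V_{rc}$ are read at increasing times. So, given $\beta$, the increments of $\bar\eta_c^t$ in $t$ are independent, and the likelihood of $\beta_c$ given $\bar\eta_c^0,\dots,\bar\eta_c^t$ is proportional to $\exp\ip{\beta_c}{\bar\eta_c^t}$. Thus $\bar\beta_c^{t+1}=\E[\beta_c\mid\bar\eta_c^0,\dots,\bar\eta_c^t]$, and $q_c^{t+1}$ is orthogonal in mean to $\bar\beta_c^0,\dots,\bar\beta_c^{t+1}$. For $t'\le t$ we obtain
\begin{equation}\label{eq:cov}
\E\ip{q_c^{t'}}{q_c^t}=l\psi_c^t,\qquad \E\ip{\bar s_r^{t'}}{\bar s_r^t}=mf_r^{t'} .
\end{equation}
These are also the covariances, at times $t'$ and $t$, of one coordinate of $U_{rc}^t$ and of $V_{rc}^t$ respectively.

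\emph{Step 2: orthogonal increments.}
Fix a block $(r,c)$ with $c\in\cA$, and drop its indices. We regard all vectors as elements of $\R^m\oplus\R^{lM}$, and call the two summands the row side and the column side. For $0\le k<2T$, define $v_k$, $a_k=(\E\|v_k\|^2)^{1/2}$ and $X_k$ by
\begin{equation}\label{eq:incr}
\begin{aligned}
v_{2t}&=q^t-\frac{\psi^t}{\psi^{t-1}}\,q^{t-1}, &\qquad a_{2t}X_{2t}&=U^t-\frac{\psi^t}{\psi^{t-1}}\,U^{t-1},\\
v_{2t+1}&=\bar s^t-\bar s^{t-1}, & a_{2t+1}X_{2t+1}&=V^t-V^{t-1}.
\end{aligned}
\end{equation}
Terms with index $-1$ are omitted. The vectors $v_k$ and $X_k$ lie on opposite sides. If $a_k=0$, the difference defining $X_k$ vanishes, and we let $X_k$ be a new standard Gaussian vector on its side.

By \eqref{eq:cov}, $\E\ip{v_j}{v_k}=0$ for $j\ne k$. By the same computation, the $X_k$ are independent standard Gaussian vectors. Let $\cF_k$ be generated by $\cF_0$ and the vectors $X_j$, $j<k$, of all blocks. Then $v_k$ is $\cF_k$-measurable and $X_k$ is independent of $\cF_k$. Inverting \eqref{eq:incr} gives
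\begin{equation}\label{eq:invert}
q^t=\sum_{t'\le t}\frac{\psi^t}{\psi^{t'}}\,v_{2t'},\qquad \bar s^t=\sum_{t'\le t}v_{2t'+1},
\end{equation}
and the same formulas express $U^t$ and $V^t$ through the $a_kX_k$. All coefficients lie in $[0,1]$.

For $v=\bar s^t$ and $v=q^t$ we claim that $\E\ip{X_j}{v}=a_j\theta_j(v)$, where
\[
\theta_{2t'}(\bar s^t)=\alpha mf^t\,\frac{\psi^t}{\psi^{t'}}\quad(t'\le t),\qquad
\theta_{2t'+1}(q^t)=-\alpha l\psi^t\quad(t'<t),
\]
and all other $\theta_j(v)$ are zero. The first formula is Proposition \ref{prop:score}, because $X_{2t'}$ enters $z-\bar p^t$ with coefficient $\alpha a_{2t'}\psi^t/\psi^{t'}$. The second is Gaussian integration by parts. Indeed, $X_{2t'+1}$ enters $\bar\eta^{t-1}$ with coefficient $\alpha a_{2t'+1}$, and the Jacobian of $\softmax$ on the block has trace $l-\|\bar\beta^t\|^2$, whose mean is $l\psi^t$. In all other cases, $X_j$ is independent of $v$ or lies on the other side. By \eqref{eq:invert}, these coefficients produce the correction terms of the decoder:
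\begin{equation}\label{eq:onsager}
\sum_j\theta_j(q^t)v_j=-\alpha l\psi^t\,\bar s^{t-1},\qquad \sum_j\theta_j(\bar s^t)v_j=\alpha mf^t\,q^t .
\end{equation}

Define $\theta_{jk}$ by applying the differences \eqref{eq:incr} to $\theta_j(q^t)$ and $\theta_j(\bar s^t)$. Then $\E\ip{X_j}{v_k}=a_j\theta_{jk}$, and $\theta_{jk}=0$ for $j\ge k$. Put $\Theta=m/\sqrt l\ge\sqrt m$. From $\alpha\le l^{-1/2}$ and \eqref{eq:subg} we get $|\theta_{jk}|\le B\Theta$ and $a_k\le B\Theta$.

\emph{Step 3: the matrix.}
Let $u_k=v_k/\|v_k\|$ if $\|v_k\|>x$, and $u_k=0$ otherwise. In each block, start from a new standard Gaussian $m\times lM$ matrix $G_{2T}$. For $k=2T-1,\dots,0$, set
\[
G_k=\begin{cases}G_{k+1}(I-u_ku_k^\top)+X_ku_k^\top,&k\text{ even},\\
(I-u_ku_k^\top)G_{k+1}+u_kX_k^\top,&k\text{ odd}.\end{cases}
\]
We show by downward induction that the matrices $G_k$ of the various blocks are independent, standard Gaussian, and independent of $\cF_k$. Suppose this holds for $k+1$, and condition on $\cF_k$. Then the $u_k$ are fixed, while all the $X_k$ and $G_{k+1}$ are independent and standard Gaussian. By rotation invariance, replacing the component of $G_{k+1}$ along a fixed unit vector with an independent standard Gaussian vector preserves its law. If $u_k=0$, nothing is replaced. This proves the claim.

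We may therefore take $A_{rc}=\alpha G_0$, and the matrix, message and noise have the required joint law. Since $v_0=\beta_c$ has norm $a_0=\sqrt l>x$, we have $G_0\beta_c=a_0X_0=U^0$. Hence $A\beta=z$ exactly, and $y$ is the true channel output.

From now on we identify a matrix $G$ with the symmetric operator $(s,q)\mapsto(Gq,G^\top s)$ on $\R^m\oplus\R^{lM}$. Both cases of the recursion then read
\begin{equation}\label{eq:update}
G_k=G_{k+1}+D_ku_k^\top+u_kD_k^\top,\qquad D_k=X_k-G_{k+1}u_k .
\end{equation}
Let $X_k'=G_{k+1}v_k/\|v_k\|$, with $X_k'=0$ if $v_k=0$. Given $\cF_k$, this vector is either zero or standard Gaussian on the side of $X_k$.

\emph{Step 4: the good event.}
Except with probability $BT^2e^{-x^2/(BH)}$, the following hold in the fixed block:
\begin{align}
|\ip{v_j}{v_k}-\E\ip{v_j}{v_k}|&\le x(a_j+x) &&\text{for all }j,k,\label{eq:E1}\\
|\ip{X_j}{v_k}-a_j\theta_{jk}|&\le x\sqrt m &&\text{for all }j<k,\label{eq:E2}\\
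\|\zeta\|_*\le B\sqrt m,\qquad \max_{j<k}|\ip{u_j}{\zeta}|&\le x &&\text{for all $k$ and }\zeta\in\{X_k,X_k'\}.\label{eq:E3}
\end{align}
For \eqref{eq:E3}, condition on $\cF_k$ and apply (F2), using $\E\|\zeta\|_*^2\le\max\{m,Bl\mu\}\le Bm$ and $x^2\le m$.

In \eqref{eq:E1} and \eqref{eq:E2} we may assume that both vectors lie on the same side. By \eqref{eq:ideal}, the inner product is then a sum of independent terms, one for each cell. A row cell of $v_k$ has $\psi_2$ norm at most $B$ by \eqref{eq:subg}, and a column cell has $\ell_1$ norm at most $4$. So \eqref{eq:E2} follows from (F1), with $(d,b)=(m,B)$ on the row side and $(d,b)=(l,B\sqrt\mu)$ on the column side. In both cases the failure probability is at most $2e^{-x^2/B}$.

For \eqref{eq:E1} we must keep track of the variance, since $a_j$ may be small. Let $\chi_i=\ip{v_{j,[i]}}{v_{k,[i]}}$ and $\varrho_i=\|v_{j,[i]}\|^2+\|v_{k,[i]}\|^2$. Choose a constant $b\le B$ with $\E e^{\varrho_i/b}\le2$. For $|\vartheta|\le1/(4bH)$,
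\[
\chi_i^2e^{|\vartheta\chi_i|}\le4bH\|v_{j,[i]}\|^2+32b^2e^{-H}e^{\varrho_i/b}.
\]
When $\varrho_i\le2bH$, the first term suffices, because $\chi_i^2\le\|v_{j,[i]}\|^2\varrho_i$ and $|\chi_i|\le\varrho_i$. Otherwise the second term suffices, because $H\ge1$ and $\varrho_i^2\le32b^2e^{\varrho_i/4b}$. There are at most $m$ cells and $me^{-H}\le x^2$. With $b'=4b+64b^2$, the inequality $e^u\le1+u+u^2e^{|u|}/2$ therefore gives
\[
\ln\E\exp\Big(\vartheta\sum_i(\chi_i-\E\chi_i)\Big)\le\frac{\vartheta^2}2\sum_i\E\big[\chi_i^2e^{|\vartheta\chi_i|}\big]\le\frac{\vartheta^2}2\,b'H(a_j+x)^2 .
\]
The Chernoff bound at $\vartheta=\pm x/(b'H(a_j+x))$ shows that each inequality in \eqref{eq:E1} fails with probability at most $2e^{-x^2/(2b'H)}$.

A union bound over the blocks gives the probability in (b). The rest of the proof is deterministic.

\emph{Step 5: the action of the matrix.}
Taking $j=k$ in \eqref{eq:E1} gives $\big|\|v_j\|-a_j\big|\le2x$. Indeed, if this difference $d$ exceeded $2x$, then $\big|\|v_j\|^2-a_j^2\big|\ge d\max\{a_j,d\}>x(a_j+x)$. If $u_j\ne0$, it follows that $a_j+x\le4\|v_j\|$. Whether or not $u_j=0$, we conclude that
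\begin{equation}\label{eq:near}
\|v_j-a_ju_j\|\le2x,\qquad |\ip{u_j}{v_i}|\le4x\quad(i\ne j).
\end{equation}

Fix $k$. For $0\le j\le k$, define
\[
E_j=G_jv_k-a_kX_k-\sum_{j\le i<k}\theta_{ik}v_i,\qquad
\|v\|_{(j)}=\max\Big\{\|v\|_*,\ \max_{i<j}|\ip{u_i}{v}|\Big\}.
\]
Note that $\|v\|_{(j)}\le\|v\|_{(j+1)}\le\|v\|$. By \eqref{eq:E3}, both $X_j$ and $X_j'$ have $\|\cdot\|_{(j)}$ norm at most $B\Theta$.

If $u_k\ne0$, then $E_k=(\|v_k\|-a_k)X_k$. If $u_k=0$, then $E_k=\|v_k\|X_k'-a_kX_k$ with $\|v_k\|\le x$ and $a_k\le3x$. In both cases $\|E_k\|_{(k)}\le B\Theta x$. For $j<k$, \eqref{eq:update} and the symmetry of $G_{j+1}$ give
\[
E_j-E_{j+1}=\ip{u_j}{v_k}D_j+\big(\ip{X_j}{v_k}u_j-\theta_{jk}v_j\big)-\ip{u_j}{G_{j+1}v_k}\,u_j .
\]
We bound the three terms in the norm $\|\cdot\|_{(j)}$.
\begin{itemize}
\item The first vanishes if $u_j=0$. Otherwise $D_j=X_j-X_j'$, and the term is at most $B\Theta x$ by \eqref{eq:near}.
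\item The second is at most $x\sqrt m+2x|\theta_{jk}|\le B\Theta x$, by \eqref{eq:E2} and \eqref{eq:near}.
\item In the third, substitute $G_{j+1}v_k=E_{j+1}+a_kX_k+\sum_{j<i<k}\theta_{ik}v_i$. By \eqref{eq:E3} and \eqref{eq:near}, the term is at most $\|E_{j+1}\|_{(j+1)}+BT\Theta x$.
\end{itemize}
Thus $\|E_j\|_{(j)}\le2\|E_{j+1}\|_{(j+1)}+BT\Theta x$. Iterating down to $j=0$ yields
\[
\Big\|G_0v_k-a_kX_k-\sum_j\theta_{jk}v_j\Big\|_*\le B^T\Theta x\qquad\text{for every }k<2T .
\]

Combine these estimates with the coefficients in \eqref{eq:invert}, use \eqref{eq:onsager}, and multiply by $\alpha_{rc}$. With the block indices restored, the two vectors
\[
A_{rc}q_c^t-\alpha_{rc}U_{rc}^t+l\alpha_{rc}^2\psi_c^t\,\bar s_r^{t-1}
\qquad\text{and}\qquad
A_{rc}^\top\bar s_r^t-\alpha_{rc}V_{rc}^t-m\alpha_{rc}^2f_r^t\,q_c^t
\]
have $\|\cdot\|_*$ norm at most $\alpha_{rc}B^T\Theta x$. Sum the first over $c\in\cA$ and the second over $r$. By \eqref{eq:SE}, \eqref{eq:ideal} and $A\beta=z$, the sums are
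\[
\bar p_r^t-(A\bar\beta^t)_r+\sigma_r^t\bar s_r^{t-1}
\qquad\text{and}\qquad
\lambda_c^t\bar\beta_c^t+(A^\top\bar s^t)_c-\bar\eta_c^t .
\]
These are the errors in the two linear equations. By the Cauchy--Schwarz inequality and \eqref{eq:W}, each error has norm, over all blocks, at most
\[
\Big(\Gamma\sum_{r,c}\alpha_{rc}^2\Big)^{1/2}B^T\Theta x=\frac{\Gamma m}{l}\,B^Tx=\frac{B^T\Gamma\mu x}{R}.
\]
This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a constant $B_1\ge2$ to be chosen, apply Lemma \ref{lem:coupling} with
\[
x^2=\frac{\epsilon L}{B_1^T\,\Gamma^2(\mu\Gamma/\omega)^{2T-2}}<l .
\]
Outside the exceptional events of Lemmas \ref{lem:stable} and \ref{lem:coupling},
\[
\|\eta^{T-1}-\bar\eta^{T-1}\|_*^2\le(B/B_1)^T\mu^2\epsilon L\le\Big(\frac{\delta\mu}{18}\Big)^2\frac{\epsilon L}2,
\]
provided $B_1$ is large enough in terms of $B_0$, $R$ and $\delta$. If a section of $\bar\eta^{T-1}$ is not weak and the decoder errs there, then $\eta^{T-1}$ and $\bar\eta^{T-1}$ differ by at least $\delta\mu/18$ in some entry of that section. There are therefore at most $\epsilon L/2$ such sections.

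Since $Tg\ge\Gamma/2$, Lemma \ref{lem:wave}(b) gives $\lambda_c^{T-1}\ge(2+\delta)\mu$ for all $c\in\cA$. By Lemmas \ref{lem:wave}(a) and \ref{lem:coupling}(a), the sections of $\bar\eta^{T-1}$ are weak independently, each with probability at most $\epsilon/8$. By the Chernoff bound, more than $\epsilon L/2$ of them are weak with probability at most $\exp\{(e-1)\epsilon L/8-\epsilon L/2\}\le e^{-\epsilon L/4}$. Hence
\[
\mathbb P(\epsilon_{\mathrm{sec}}>\epsilon)\le e^{-\epsilon L/4}+2e^{-n}+BT^2\Gamma^2e^{-x^2/(BH)} .
\]
The last term absorbs the other two, because $x^2\le\epsilon L\le n$ and $H\ge1$. Finally, $H=\ln(em/x^2)\le BT\ln(\Gamma\mu/\epsilon)$ and $L=nR/\mu$. This gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LXH}]
For $M\ge M_0(R,\delta,\rho)$ we have $\mu\ge\max\{3,R\}$ and $\pi_M\le\min\{\rho/2,f_{M,\delta}\}$, so Theorem \ref{thm:main} applies. From $8\omega<\Gamma\le2gT\le6\omega T$ we get $T\ge2$. For $\Xi,\xi\ge1$, this implies $K_{T-1}\ge\Xi^T$ and $\kappa_{T-1}\le\xi^{-T}$. The prefactor in \eqref{eq:LXH} is thus the larger one when $\Xi$ is a large constant.

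Divide the exponent in \eqref{eq:main} by $-n\epsilon^2\mu^{-2T}(\Gamma/\omega)^{-2T-1}$. Since $\epsilon\ln(\Gamma\mu/\epsilon)\le\ln(\Gamma\mu)$, the quotient is at least
\[
\frac{\mu}{B^T\Gamma^2\ln(\Gamma\mu)}\ \ge\ \frac1{B^T\Gamma^3},
\]
and it suffices that the quotient be at least $\xi^{-T}$. As $\Gamma\le6\omega T$, this holds with $\xi=B\omega^2$. If $\Gamma>\omega^2$, then $\omega<6T$ and $\Gamma\le36T^2$, so it holds with $\xi=B$. The left side exceeds $1$ once $M$ is large in terms of $B$ and $\Gamma$, and then $\xi=1$ suffices.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LXH24}
Y.~Liu, Y.~Xu, and T.~Hou, ``The error probability of spatially coupled sparse regression codes over memoryless channels,'' arXiv:2409.05745, 2024.

\bibitem{JB12}
A.~Joseph and A.~R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, pp. 2541--2557, 2012.

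\bibitem{JB14}
A.~Joseph and A.~R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~2, pp. 919--942, 2014.

\bibitem{BC12}
A.~R. Barron and S.~Cho, ``High-rate sparse superposition codes with iteratively optimal estimates,'' in \emph{Proc. IEEE ISIT}, 2012, pp. 120--124.

\bibitem{BK17}
J.~Barbier and F.~Krzakala, ``Approximate message-passing decoder and capacity achieving sparse superposition codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~8, pp. 4894--4927, 2017.

\bibitem{RGV17}
C.~Rush, A.~Greig, and R.~Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~3, pp. 1476--1500, 2017.

\bibitem{Rangan}
S.~Rangan, ``Generalized approximate message passing for estimation with random linear mixing,'' in \emph{Proc. IEEE ISIT}, 2011, pp. 2168--2172.

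\bibitem{BBD17}
E.~Biyik, J.~Barbier, and M.~Dia, ``Generalized approximate message-passing decoder for universal sparse superposition codes,'' in \emph{Proc. IEEE ISIT}, 2017, pp. 1593--1597.

\bibitem{FZ99}
A.~J. Felstr\"om and K.~S. Zigangirov, ``Time-varying periodic convolutional codes with low-density parity-check matrix,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, pp. 2181--2191, 1999.

\bibitem{BDM19}
J.~Barbier, M.~Dia, and N.~Macris, ``Universal sparse superposition codes with spatial coupling and GAMP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, pp. 5618--5642, 2019.

\bibitem{RHV21}
C.~Rush, K.~Hsieh, and R.~Venkataramanan, ``Capacity-achieving spatially coupled sparse superposition codes with AMP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~7, pp. 4446--4484, 2021; arXiv:2002.07844.

\bibitem{BM11}
M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp. 764--785, 2011.

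\bibitem{Reeves}
G.~Reeves, ``Dimension-free bounds for generalized first-order methods via Gaussian coupling,'' arXiv:2508.10782, 2025.

\bibitem{Lu}
Y.~M. Lu, ``Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles,'' arXiv:2101.07464, 2021.

\bibitem{CSX26}
Y.~Chen, Y.~Shen, and X.~Xu, ``Approximate message passing with random initialization for phase retrieval,'' arXiv:2608.01654, 2026.

\bibitem{LW22}
G.~Li and Y.~Wei, ``A non-asymptotic framework for approximate message passing in spiked models,'' arXiv:2208.03313, 2022.

\bibitem{LHK22}
L.~Liu, S.~Huang, and B.~M. Kurkoski, ``Sufficient statistic memory approximate message passing,'' arXiv:2206.11674, 2022.

\bibitem{GSV05}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp. 1261--1282, 2005.

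\bibitem{Vershynin}
R.~Vershynin, \emph{High-Dimensional Probability}, 1st~ed. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
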